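# Choosing a Rule of Thumb Can Be Harder Than Solving the Dynamic Program

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper proves a computational lower bound for the solution method of Smith (1991), which selects the best decision rule from a parametric class. The setting has one endogenous state, one shock with finite support, and a fixed concave return function whose optimal rule is a known cubic. A linear rule within $\varepsilon$ of the best linear rule can be found in polynomial time. For Smith's six-parameter quadratic rule, the same task is NP-hard. For each fixed discount factor $\beta\ge 3/4$, grid search solves the simulated problem in time $(1/\varepsilon)^{O(1/(1-\beta))}$, up to a polynomial in the input length. Under the Exponential Time Hypothesis, no algorithm improves the order of this exponent. For a second fixed concave return, it is NP-hard to tell whether some quadratic rule is almost exactly optimal or every quadratic rule loses a constant amount of lifetime utility.

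Keywords: rule of thumb, bounded rationality, computational complexity, Monte Carlo simulation

JEL Classification Numbers: C61, C63

## 1. INTRODUCTION

This paper establishes a limit on the method of Smith (1991) for solving discounted stochastic dynamic programs. That method restricts the decision rule to a parametric family, draws a fixed set of shock sequences, and searches for the parameters that maximize average simulated utility. Smith proves that simulation error vanishes as the number of sequences grows, and leaves the search itself to hillclimbing. Can this statistical guarantee be completed by a computational one? In the environment studied here, the answer is yes for Smith's linear rule and, unless P = NP, no for his quadratic rule.

The key idea is that five shock sequences can force a quadratic rule to imitate the chaotic map $x\mapsto x^2-2$. A rule that performs well on these sequences still has some freedom, and the digits of one coefficient can store a coloring of a graph. Further shock sequences reward the rule when the coloring is proper.

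The result bears on Smith's behavioral reading of the method, in which an agent settles for a simple functional form and then chooses its parameters optimally. In the example, fully optimal behavior requires only the evaluation of a cubic polynomial. It is the agent who settles for a quadratic who faces an intractable problem.

More precisely, let $H=1/(1-\beta)$ be the effective horizon and $\varepsilon$ the permitted loss relative to the best rule in the class. Polynomially many simulations suffice for either class, so the difficulty lies in the search. For fixed $\beta\ge3/4$, grid search over quadratic rules takes time polynomial in $1/\varepsilon$, with an exponent of order $H$. Under the Exponential Time Hypothesis, every algorithm needs an exponent of that order. These are worst-case results over shocks with finite support. They do not show that Smith's growth model is hard.

Restricting a strategy is known to create hard problems when the number of parameters grows with the input.[1] It is also known that one real parameter can encode a hard search.[2] The contribution here is to obtain hardness for the entire six-parameter quadratic class in a scalar problem with a fixed concave return, and to determine the dependence on the discount factor.

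Section 2 defines the computational task. Sections 3 and 4 state the results, Section 5 describes the example behind them, and Section 6 concludes. The Appendix contains the proofs.

## 2. THE COMPUTATIONAL PROBLEM

### 2.1 The Environment

An agent observes $(x_t,z_t)\in X\times Z=[-3,3]\times[-1,3]$ and chooses $x_{t+1}\in X$ so as to maximize

$$E_0\sum_{t=0}^\infty\beta^t\,r(x_t,x_{t+1},z_t),\qquad\text{given }x_0,\ z_0 .$$

Define the target

$$\phi(z)=-1+(z^3-z)/8 .$$

It equals $-1$ at $z=-1,0,1$ and increases from $-1$ to $2$ on $[1,3]$. Two return functions are considered:

$$r_1=-\big(x_{t+1}-\phi(z_t)\big)^2,\qquad r_2=-(z_t-2)^2\big(x_{t+1}-\phi(z_t)\big)^2 .$$

Both are concave in $(x_t,x_{t+1})$ and take values in $[-225,0]$. For both, the rule $x_{t+1}=\phi(z_t)$ is optimal and has value zero, whatever the shock process.

### 2.2 The Rules

Smith's quadratic rule is

$$h(x,z;\Psi)=b_0+b_1x+b_2z+b_3x^2+b_4z^2+b_5xz,\qquad \Psi=(b_0,\dots,b_5)\in C=[-3,3]^6 .$$

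The agent sets $x_{t+1}$ equal to $h(x_t,z_t;\Psi)$, truncated to $X$ if necessary.[3] The linear rule has $b_3=b_4=b_5=0$.

### 2.3 The Task

An instance specifies $\beta\in[3/4,1)$, $x_0$, $z_0$, a tolerance $\varepsilon\in(0,1/2)$, and the shocks. All data are rational, and $I$ denotes their total length in bits. The shocks are given in one of two ways.

- A *population instance* gives a Markov chain on a finite subset of $Z$. The loss $L(\Psi)$ is minus expected lifetime utility, which is the welfare loss relative to fully optimal behavior.
- A *sample instance* gives $n$ sequences $z^{(i)}_1,\dots,z^{(i)}_T$. The loss $L(\Psi)$ is minus the average of $\sum_{t=0}^T\beta^tr$ over these sequences. Minimizing it is Smith's Problem (3).

Let $L^*$ be the minimum of $L$ over the class of rules under consideration. A rule in that class is *$\varepsilon$-optimal* if $L(\Psi)\le L^*+\varepsilon$. *Polynomial time* means polynomial in $I$, $H$ and $1/\varepsilon$.

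## 3. COMPLEXITY RESULTS

This section first records what can be achieved by standard arguments.[4] Put $T_\varepsilon=\lceil H\ln(1800H/\varepsilon)\rceil$.

**Proposition 1** Let the return be $r_1$ or $r_2$.

(a) Given a population instance, $n=O(H^2T_\varepsilon/\varepsilon^2)$ independent simulations of length $T_\varepsilon$ ensure that, with probability at least $0.9$, the sample and population losses differ by at most $\varepsilon/3$ for all $\Psi\in C$.

(b) For a sample instance, an $\varepsilon$-optimal quadratic rule can be found in time $I^{O(1)}(H/\varepsilon)^{O(H)}$.

(c) For a sample instance, an $\varepsilon$-optimal linear rule can be found in polynomial time. The same holds for the class of all rules with $b_3=0$.

Proof: In the Appendix.

By part (a), parts (b) and (c) extend to population instances, with randomized algorithms.

The main result shows what happens when $b_3$ is free. Its second part assumes the Exponential Time Hypothesis (ETH). The consequence needed is that, for some $c_0>0$, 3-colorability of graphs with $m$ vertices and edges in total cannot be decided in time $O(2^{c_0m})$ (Impagliazzo, Paturi and Zane (2001)).

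**Proposition 2** Let the return be $r_1$. The following hold both for sample instances and for population instances.

(a) Unless P = NP, no algorithm finds an $\varepsilon$-optimal quadratic rule in polynomial time.

(b) Under ETH there is a constant $\alpha>0$ such that, for every fixed rational $\beta\in[3/4,1)$, no algorithm finds an $\varepsilon$-optimal quadratic rule in time

$$I^{O(1)}\,(1/\varepsilon)^{\alpha/(1-\beta)} .$$

Proof: In the Appendix.

Propositions 1(b) and 2(b) together show that, under ETH, the best exponent for the simulated problem is of order $1/(1-\beta)$. Neither exact derivatives nor variance reduction can change this conclusion. In the hard instances, the entire distribution consists of polynomially many sequences, all known to the algorithm. The lower bounds also apply to randomized algorithms under the randomized versions of the two hypotheses.

## 4. NEARLY EXACT RULES

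The tolerance in Proposition 2 shrinks as the instance grows. With the return $r_2$, which makes the agent indifferent when $z_t=2$, hardness persists at a constant tolerance.

**Proposition 3** Let the return be $r_2$ and the class be that of all quadratic rules. There is a constant $c>0$ such that it is NP-hard to distinguish instances with

$$L^*\le 2^{-\sqrt H/22}\qquad\text{from instances with}\qquad L^*\ge c .$$

This holds for both types of instance, with $H$ large but bounded by a polynomial in $I$.

Proof: In the Appendix.

Thus an agent may know that some quadratic rule has an exponentially small loss and still be unable, unless P = NP, to find one with loss below $c/2$ in polynomial time. The constant $c$ is measured in lifetime utility, not in utility per period.

## 5. THE EXAMPLE

This section constructs the shock sequences used in both lower bounds. Let $K$ be a large even integer, and fix the dates

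$$D=100K,\qquad N_0=208K,\qquad N=220K,\qquad R=222K .$$

Let $x_0=\sqrt3$, and let $z_0\in(2.5,3)$ solve $\phi(z_0)=1$. Irrational data are rounded at the end of each proof. From here on, constants in $O(\cdot)$ are absolute.

Under $x\mapsto x^2-2$, the state follows $\sqrt3,1,-1,-1,\dots$. The steady state $-1$ is unstable, with slope $-2$. Every sequence below has $z_t\in\{-1,0,1\}$ for $1\le t<N$, so its targets ask the agent to follow this orbit until date $N$. Shocks at dates $t\ge N$ are for now arbitrary elements of $Z$.

Let $\sigma=(1,-1,1,-1,\dots)$. The five *calibration sequences* are given, for $1\le t<N$, by

$$P_0=(0,0,\dots),\qquad P_1=(1,\sigma),\qquad P_+=(0,1,\sigma),\qquad P_-=(0,-1,-\sigma),$$

and $P_D$, which is zero except that $z_D=1$.

Every integer $M$ with $|M|\le2^{K-2}$ has an expansion $M=\sum_{i=0}^{K-1}u_i(-2)^i$ with $u_i\in\{0,1\}$.[5] A *probe for $M$* is a sequence with $z_{D+K-1-i}=u_i$ for $0\le i<K$, and $z_t=0$ at all other dates $1\le t<N$.

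**Lemma 1** There is $\delta_0>0$ such that the following holds for all large $K$ and all $\delta\le\delta_0$. Suppose that $\Psi\in C$ satisfies $|x_{t+1}-\phi(z_t)|\le\delta$ for $0\le t\le N_0$ on the five calibration sequences. Then $h(x,z;\Psi)=x^2-2+O(\delta)$ on $X\times Z$. Moreover, either there is a number $\xi$ with

$$x_R=\xi+O(2^{-K})\quad\text{on every probe},\tag{1}$$

or there are numbers $\theta$ and $U$ with

$$x_R=2\cos(\theta+UM)+O(\delta+2^{-K})\quad\text{on every probe for every }M .\tag{2}$$

**Lemma 2** For all large $K$ and every $U\in(0,2\pi]$, there is $\Psi_U\in C$ with the following properties.

(a) $h(\cdot,\cdot\,;\Psi_U)$ equals $x^2-2+O(2^{-121K})$ and maps $[-2,2]\times Z$ into $(-2,2)$.

(b) On every probe and every calibration sequence,
$$\sum_{t<N}\beta^t\big(x_{t+1}-\phi(z_t)\big)^2=O(K\beta^N4^{-K}).$$

(c) On every probe for $M$, $\ x_R=2\cos(UM-2\pi/3)+O(2^{-K})$.

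Proofs: In the Appendix.

Lemma 1 controls all six parameters at once: a rule that passes calibration either ignores the probes or answers them with a cosine. Lemma 2 says that every frequency $U$ is available. Choosing a rule therefore amounts to optimizing a trigonometric polynomial in $U$ that has few terms but exponentially large degree.

## 6. CONCLUSION

This paper shows that a rule of thumb with few parameters need not be cheap to optimize. In a scalar concave problem, adding the single term $b_3x^2$ turns a polynomial-time search into an NP-hard one. Under ETH, grid search has the best possible exponent up to a constant factor. A general polynomial-time guarantee for Smith's method must therefore restrict either the shocks or the class of rules.

Two questions remain open. The probes rely on shocks that are specified very precisely, and the population problem may become tractable when the shock has a well-spread density. The calibration argument is also special to quadratics, and does not cover the full class of polynomials of a given higher degree.

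## FOOTNOTES

1. Papadimitriou (1992) shows that bounding the number of states of a player's automaton makes best responses NP-hard to compute. Vlassis, Littman and Barber (2012) prove hardness for stochastic controllers, and Ahmadi, Chaudhry, Narang and Tang (2026) for output feedback stabilization.

2. Encoding hard problems in sparse polynomials of one variable is due to Plaisted (1984). Perrucci and Sabia (2007) give a version with Chebyshev polynomials. Koiran and Sontag (1998) and Piantadosi (2018) use a chaotic quadratic map to read many bits from one parameter. The closest recent work is Sharma (2026), who proves NP-hardness of tuning one parameter of several algorithms. His examples include gradient descent on piecewise quadratic, possibly discontinuous objectives, and a specially designed family of matching policies, for which he obtains a constant gap. The present paper shares the general scheme of storing a solution in one parameter and testing it on many inputs.

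3. Truncation is not the source of the hardness. The rules $\Psi_U$ never require it, and the proofs of Propositions 2 and 3 apply to any closed subset of $C$ containing them. One such subset consists of the rules in $C$ that map $[-2,2]\times Z$ into $[-2,2]$. On that set, simulated utility is a polynomial in $\Psi$. No claim is made that the optimal parameters are unique.

4. Part (a) is a uniform convergence bound of the kind given by Ng and Jordan (2000). The exponential sensitivity bound behind part (b) is of the kind proved by Ribeiro et al. (2020), who also document many local minima when fitting the logistic map.

5. The $2^K$ sums are distinct modulo $2^K$. They lie in $[-2(2^K-1)/3,\ (2^K-1)/3]$, which contains exactly $2^K$ integers.

## APPENDIX

**Proof of Proposition 1:**

The truncated rule and the returns are Lipschitz in all their arguments. Induction on $t$ therefore gives an absolute constant $A$ with the following property.

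> (S) Changing $x_0$, each shock and each coordinate of $\Psi$ by at most $\omega$ within their domains, and making an error of at most $\omega$ at each step, changes $\sum_{t=0}^T\beta^tr$ by at most $A^{T+1}\omega$.

In particular, a sample loss can be evaluated to any accuracy in time polynomial in $I$ and the number of digits required.

Dates after $T_\varepsilon$ contribute at most $225H\beta^{T_\varepsilon}\le\varepsilon/8$ and may be dropped. Take a grid in $C$ with mesh $\varepsilon A^{-T_\varepsilon-1}/24$. It has $2^{O(T_\varepsilon)}=(H/\varepsilon)^{O(H)}$ points. Evaluating the loss at each point proves (b).

By Hoeffding's inequality and a union bound, the stated $n$ makes the sampling error at most $\varepsilon/8$ at every grid point, with probability at least $0.9$. The total error on $C$ is then at most $\varepsilon/8+\varepsilon/8+2\varepsilon/24=\varepsilon/3$. This proves (a).

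For (c), let $b_3=0$. For each sequence, each pair of dates $s\le t\le T+1$ and each $\xi\in\{x_0,-3,3\}$, consider the state reached at $t$ from $x_s=\xi$ without truncation. Because $h$ is affine in $x$, this is a polynomial $\Pi$ of degree at most $T+1$ in at most five parameters. Its coefficients have polynomial length.

The signs of all the polynomials $\Pi\pm3$ determine where truncation occurs. On each sign pattern, $L$ is thus a single polynomial of degree at most $2T+2$. With a fixed number of variables, cylindrical algebraic decomposition lists the realizable sign patterns of a family of rational polynomials, and an algebraic point for each, in time polynomial in their number, degree and length (Collins (1975); Basu, Pollack and Roy (2006), Chapter 11). Apply it to these polynomials and the constraints defining $C$. For each pattern, add the constraint $L\le\ell$ and bisect on $\ell$. This yields an algebraic $\varepsilon/2$-optimal rule, which can be rounded using (S). ∎

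**Preliminaries for Lemmas 1 and 2:**

Put $\rho=10^{-3}$, $J=[-1-\rho,-1+\rho]$, $\lambda_\pm=2\pm3\rho$ and $\tau=2^{-207K}$. Note that $2^D\tau=2^{-107K}$ and

$$\lambda_+^k\le2^{k+K},\qquad\lambda_-^k\ge2^{k-K}\qquad(0\le k\le R).\tag{A1}$$

Suppose the coefficients of $h$ differ from those of $x^2-2$ by $O(\delta)$, with $\delta$ small. Then $\lambda_-\le-\partial h/\partial x\le\lambda_+$ on $J\times Z$, and no truncation occurs from a state in $J$. On $X$, the truncated rule is 8-Lipschitz in $x$. The map $h(\cdot,0)$ has a fixed point $p=-1+O(\delta)$. Define

$$y=b_3(x-p),\qquad\mu=\frac{\partial h}{\partial x}(p,0),\qquad e(z)=b_3\big(h(p,z)-p\big).$$

The function $e$ has degree at most two, and $e(0)=0$. Without truncation,

$$y_{t+1}=y_t^2+(\mu+b_5z_t)y_t+e(z_t).\tag{A2}$$

All probes share the value $y_D$ with $P_0$.

*Claim.* Suppose in addition that

$$|\mu+2|+|b_5|=O(2^{-50K}),\qquad |y_D|+\max_Z|e|=O(2^D\tau).\tag{A3}$$

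Then, on every probe for $M$,

$$x_R=2\cos\!\Big(\frac{2^{122K}y_D+2^{121K}e(1)M}{\sqrt3}-\frac{2\pi}3\Big)+O\big(|p+1|+|b_3-1|+2^{-K}\big).\tag{A4}$$

To prove the claim, let $Y(w)=1+2\cos(w/\sqrt3-2\pi/3)$. Then $Y(0)=0$, $Y'(0)=1$, and the double-angle formula gives $Y(-2w)=Y(w)^2-2Y(w)$.

Set $e_t=e(z_t)$ for $t<N$ and $e_t=0$ for $t\ge N$. Define $w_D=y_D$ and $w_{t+1}=-2w_t+e_t$. Then $w_t=O(2^t\tau)$ and, since $K$ is even,

$$w_R=2^{122K}y_D+2^{121K}e(1)M .$$

The points $\bar x_t=p+Y(w_t)/b_3$ lie in $X$, and

$$b_3\big(h(\bar x_t,z_t)-\bar x_{t+1}\big)=(\mu+2+b_5z_t)Y(w_t)+\big[Y(-2w_t)+e_t-Y(-2w_t+e_t)\big]+\big[e(z_t)-e_t\big].$$

Each of the three terms is $O(2^{-50K}\min\{1,2^t\tau\})$. For the first, use $Y(w)=O(\min\{1,|w|\})$. The second is $O(|e_t|\min\{1,|w_t|+|e_t|\})$. The third vanishes unless $t\ge N$, in which case $2^t\tau\ge1$.

Let $\Delta_t=|x_t-\bar x_t|$, so that $\Delta_D=O(y_D^2)=O(2^{-50K}2^D\tau)$. For $D\le t\le206K$ we have $2^t\tau\le2^{-K}$, so $\bar x_t$ is within $\rho/2$ of $-1$. As long as $x_t\in J$,

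$$\Delta_{t+1}\le\lambda_+\Delta_t+O(2^{-50K}2^t\tau).$$

By (A1), $\Delta_t=O(K2^{-49K}2^t\tau)=O(K2^{-50K})$. This is less than $\rho/2$, so by induction $x_t$ stays in $J$ through date $206K$. At the remaining $16K$ dates, $\Delta_{t+1}\le8\Delta_t+O(2^{-50K})$. Hence $\Delta_R=O(K2^{-2K})$, which proves (A4).

**Proof of Lemma 1:**

*Step 1: approximate coefficients.* Let $x_1$ and $x_2$ be the states on $P_0$. All five sequences share $x_1$, and $P_\pm$ also share $x_2$. By hypothesis, $x_1=1+O(\delta)$, $x_2=-1+O(\delta)$, and no truncation occurs at dates $t\le N_0$. Thus $W=h-(x^2-2)$ is $O(\delta)$ at the six points

$$(x_2,-1),\quad(x_2,0),\quad(x_2,1),\quad(x_1,0),\quad(x_1,1),\quad(x_0,z_0).$$

Write $W=W_2(z)+(x-x_2)W_1(z)+(x-x_2)(x-x_1)W_0$, with $\deg W_j\le j$. The first three points show that the coefficients of $W_2$ are $O(\delta)$. The next two do the same for $W_1$, and the last for $W_0$. This proves the first assertion, and the preliminaries apply.

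*Step 2: exponentially precise relations.* If two orbits receive the same shocks and stay in $J$ for $k\le R$ steps, then by (A1) their starting points differ by at most $2^{K-k}$. Each calibration orbit lies in $J$ at dates $2,\dots,N_0+1$.

Compare $P_0$ and $P_D$ with the constant orbit $p$. This gives

$$y_2,\ y_3=O(\tau)\ \text{ and }\ y_D=O(2^D\tau)\ \text{ on }P_0,\qquad y_{D+1}=O(2^D\tau)\ \text{ on }P_D .$$

By (A2), $e(1)=O(2^D\tau)$, and hence $e(1)^2=O(\tau)$.

Next compare states that are followed by $\sigma$, and then states followed by $-\sigma$. With superscripts indicating the sequence,

$$y_2^{(1)}=y_3^++O(\tau),\qquad y_4^-=y_3^++O(\tau),\qquad y_4^+=y_3^-+O(\tau).\tag{A5}$$

The first relation says that $h(x_1,1)-h(x_2,1)=O(\tau)$. On $P_0$, we have $h(x_1,0)-h(x_2,0)=x_2-x_3=O(\tau)$. The difference of these two expressions is $b_5(x_1-x_2)$, so $b_5=O(\tau)$. Now (A2) gives

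$$y_3^\pm=e(\pm1)+O(\tau),\qquad y_4^\pm=e(\pm1)^2+(\mu+1)e(\pm1)+O(\tau).$$

The third relation in (A5) becomes $e(-1)=(\mu+1)e(1)+O(\tau)$. It follows that $e(-1)^2=O(\tau)$ and $\max_Z|e|=O(2^D\tau)$. The second relation becomes $e(1)=(\mu+1)e(-1)+O(\tau)$. Substitution gives $\mu(\mu+2)e(1)=O(\tau)$. Since $\mu$ is near $-2$,

$$(\mu+2)\,e(1)=O(\tau).\tag{A6}$$

*Step 3: the two cases.* If $|e(1)|>2^{50K}\tau$, then (A6) and Step 2 give (A3). Equation (2) follows from (A4).

Otherwise, let $x_t^\circ$ be the orbit with $z_t=0$ for all $t\ge1$. On a probe, put $\Delta_t=|x_t-x^\circ_t|$, so that $\Delta_D=0$. On $X$, the difference

$$h(x,z)-h(x,0)=e(z)/b_3+b_5z(x-p)$$

is $O(2^{50K}\tau)$ for $z\in\{0,1\}$ and $O(2^{-107K})$ for all $z\in Z$.

For $D\le t\le N_0$, the point $x_t^\circ$ is within $\rho/2$ of $-1$. While $x_t\in J$, we have $\Delta_{t+1}\le\lambda_+\Delta_t+O(2^{50K}\tau)$. By induction and (A1), $x_t\in J$ and $\Delta_t=O(2^{50K}\tau\,2^{109K})=O(2^{-48K})$ through date $N_0$. At the remaining $14K$ dates, $\Delta_{t+1}\le8\Delta_t+O(2^{-107K})$. Hence $\Delta_R=O(2^{-6K})$, and (1) holds with $\xi=x_R^\circ$. ∎

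**Proof of Lemma 2:**

Take

$$h(x,z;\Psi_U)=-1+\kappa(x^2-1)+\psi z,\qquad\kappa=1-\psi z_0/2,$$

where $\psi=O(2^{-121K})$ is the small positive solution of $\kappa\psi=\sqrt3\,2^{-121K}U$. On $[-2,2]\times Z$, this rule has minimum $-2+\psi(z_0/2-1)$ and maximum $2-3\psi(z_0/2-1)$. Since $z_0>2$, part (a) follows.

The choice of $\kappa$ gives $x_1=1$ exactly. Moreover, $p=-1$, $b_3=\kappa$, $\mu=-2\kappa$, $b_5=0$, $e(z)=\kappa\psi z$ and $y_2=\kappa\psi z_1$. On probes $y_D=0$, so (A4) gives (c).

For (b), note that $(2+1/N)^k\le2^{k+1}$ when $k\le N$. On probes, $P_0$ and $P_D$, we have $y_t=0$ for $2\le t\le D$, and $|y_{t+1}|\le(2+|y_t|)|y_t|+\psi$ for $t<N$. Induction gives $|y_t|\le2\psi\,2^{t-D}=O(2^{t-N-K})$, which stays below $1/N$ through date $N$.

On $P_1$ and $P_\pm$, define $\bar y_2=y_2$ and $\bar y_{t+1}=-2\bar y_t+\kappa\psi z_t$. Through date $N$, this sequence stays in $\{0,\pm\kappa\psi\}$. By (A2),

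$$|y_{t+1}-\bar y_{t+1}|\le(2+|y_t|+|\bar y_t|)\,|y_t-\bar y_t|+O(\psi^2).$$

The same induction gives $|y_t-\bar y_t|=O(\psi^22^t)=O(2^{t-N-K})$.

In all cases, therefore, $|x_t+1|=O(\psi+2^{t-N-K})$ for $2\le t\le N$. Since $\beta\ge3/4$, both $\psi^2$ and $\beta^t4^{t-N-K}$ are $O(\beta^N4^{-K})$. Summing over $t$ proves (b). ∎

**Proof of Proposition 2:**

*Step 1: storing angles.* For any integer $B\ge2$ and angles $\vartheta_0,\dots,\vartheta_v$, there is $U\in(0,2\pi]$ such that, modulo $2\pi$,

$$B^vU=\vartheta_v,\qquad|B^iU-\vartheta_i|\le\pi/B\quad(0\le i<v).\tag{A7}$$

Indeed, put $a_v=\vartheta_v$. Working backward, let $a_i$ be the solution of $Ba_i\equiv a_{i+1}$ nearest to $\vartheta_i$. The solutions are spaced $2\pi/B$ apart. Take $U\equiv a_0$.

*Step 2: encoding a graph.* Take a graph with vertices $0,\dots,v-1$ and with $m$ vertices and edges in total, where $m$ is large. Set

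$$K=8m,\qquad B=64,\qquad d=3\lceil\log_2 2m\rceil,\qquad\gamma=2^{-d}/(2m).$$

Then $2^d<64m^3$, so $\gamma>K^{-4}$. Let $M_1,\dots,M_m$ list the numbers $3B^i$ for vertices $i$ and $B^i-B^j$ for edges $\{i,j\}$. Define

$$f(U)=m^{-1}\sum_{k=1}^m\cos^{2d}(M_kU).$$

Suppose the graph is 3-colorable. Let $\vartheta_i\in\{\pi/6,\pi/2,5\pi/6\}$ represent the color of $i$, and let $\vartheta_v=2\pi/3$. The $U$ in (A7) satisfies $|\cos M_kU|\le1/2+2\pi/64<0.6$ for every $k$. Since $0.72^3<1/2$, we get $f(U)\le2^{-d}(0.72)^d\le\gamma$.

Conversely, suppose some $U$ has $\cos^2M_kU\le1/2$ for every $k$. The vertex terms place each $B^iU$ within $\pi/12$ of one of $\pi/6,\pi/2,5\pi/6$ modulo $\pi$. This assigns a color to each vertex. An edge with equal colors would have $\cos^2M_kU\ge3/4$, so the coloring is proper. Hence, if the graph is not 3-colorable, $f(U)\ge2^{-d}/m=2\gamma$ for all $U$.

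*Step 3: the shocks.* Take any rational $\beta\in[3/4,1)$ with $q:=\beta^K\le K^{-4}$. Bernoulli's inequality gives $q\ge1-K/H$, so $H\le2K\le1/q$. Draw a sequence and a number $s$ as follows.

- Each calibration sequence has probability $1/10$, with $s=0$.
- The probe for $B^v$ has probability $1/4$, with $s=1$.
- With probability $1/4$, use the probe for $B^v+SM_k$, with $s=-1$. Here $k$ is uniform on $\{1,\dots,m\}$, and $S$ is an independent sum of $2d$ independent fair signs.

These probes exist because $|B^v+SM_k|\le(1+d)64^m\le2^{K-2}$. For $t\ge N$, choose $z_t\in[1,3]$ so that

$$\phi(z_N)=0,\qquad\phi(z_{R-1})=\frac1{2\beta}+s,\qquad\phi(z_t)=\frac1{2\beta}\ \text{ otherwise}.$$

These targets cancel the cost of fluctuations along orbits of $x^2-2$. Indeed, expanding the squares and shifting the index in the linear terms gives, for any states,

$$\sum_{t\ge N}\beta^t\big(x_{t+1}-\phi(z_t)\big)^2=\sum_{t\ge N}\beta^t\big(2+\phi(z_t)^2\big)+\sum_{t\ge N}\beta^t\big(x_{t+1}^2-2-x_{t+2}\big)-2\beta^{R-1}s\,x_R .\tag{A8}$$

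Let $\Lambda\le6H\beta^N$ be the expectation of the first sum on the right. It is an explicit rational number that does not depend on the rule.

Since $E\exp(\mathrm{i}Sa)=\cos^{2d}a$, a response $x_R=2\cos(\theta+UM)$ on all probes would give

$$2E[s\,x_R]=\cos(\theta+B^vU)\,\big(1-f(U)\big).\tag{A9}$$

In Steps 4 and 5, $L$ is the expected infinite-horizon loss under this distribution, and $o(\cdot)$ refers to $m\to\infty$, uniformly in $\beta$ and $\Psi$.

*Step 4: colorable graphs.* Use $\Psi_U$, with $U$ from Step 2. Lemma 2, (A8) and (A9) give

$$L(\Psi_U)\le\Lambda-\beta^{R-1}(1-\gamma)+O\big(K\beta^N4^{-K}+H\beta^N2^{-121K}+\beta^R2^{-K}\big).$$

Since $\beta^N4^{-K}\le\beta^R(4/9)^K$, the error is $o(\beta^R\gamma)$. Thus

$$L^*\le\Lambda-\beta^{R-1}\big(1-\gamma-o(\gamma)\big).\tag{A10}$$

*Step 5: other graphs.* If the graph is not 3-colorable, every $\Psi\in C$ satisfies

$$L(\Psi)\ge\Lambda-\beta^{R-1}\big(1-2\gamma+o(\gamma)\big).\tag{A11}$$

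This is clear if $L(\Psi)>\Lambda$. Otherwise, each calibration sequence has loss at most $10\Lambda$. On these sequences, for $t\le N_0$,

$$\big(x_{t+1}-\phi(z_t)\big)^2\le60H\beta^{N-N_0}\le60q^{11}\le q^{10}.$$

Lemma 1 therefore applies with $\delta=q^5$. In particular $h>-3$, so truncation can only lower the state. Hence $x_{t+2}\le x_{t+1}^2-2+O(\delta)$, and the second sum on the right of (A8) is at least $-O(\delta H\beta^N)$. Here $\delta H\beta^N\le q^2\beta^R=o(\gamma\beta^R)$.

In case (1), $Es=0$ implies $E[s\,x_R]=O(2^{-K})$. In case (2), (A9) and Step 2 imply $2E[s\,x_R]\le1-2\gamma+O(\delta+2^{-K})$. Losses before date $N$ are nonnegative, so (A11) follows in both cases.

*Step 6: finite instances.* Put $\varepsilon=\beta^{R-1}\gamma/10$ and $\Lambda_0=\Lambda-\beta^{R-1}(1-3\gamma/2)$. By (A10) and (A11), $L^*\le\Lambda_0-4\varepsilon$ for colorable graphs and $L^*\ge\Lambda_0+4\varepsilon$ for the others.

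The distribution is uniform on a list, with repetitions, of $n=20m4^d=m^{O(1)}$ sequences. Cut them at $T=226K$. Under any continuation, later dates contribute $O(H\beta^T)=o(\varepsilon)$.

Replace $x_0$, $z_0$ and the $nT$ shocks by rationals in their domains, each within $\varepsilon A^{-T-1}/2$ of the original value. Choose them so that $z_0$ and all $nT$ shocks are distinct. Bisection finds such numbers with $O(K)$ bits. This defines a sample instance.

It also defines a Markov chain. From $z_0$, the chain moves to each $z_1^{(i)}$ with probability $1/n$. It then follows sequence $i$ and is absorbed at $z_T^{(i)}$.

By (S), the loss in either instance differs from $L$ by at most $\varepsilon$, uniformly in $\Psi$. An $\varepsilon$-optimal rule thus has loss at most $\Lambda_0-2\varepsilon$ if the graph is colorable, and at least $\Lambda_0+3\varepsilon$ if it is not. Evaluating its loss to within $\varepsilon$ decides 3-colorability.

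*Step 7: running times.* For (a), take $\beta=1-1/H$ with $H=\lfloor K/(4\lceil\log_2K\rceil)\rfloor$. Then $K^{-O(1)}\le q\le K^{-4}$, so $I$, $H$ and $1/\varepsilon$ are polynomial in $m$. A polynomial-time algorithm would imply P = NP.

For (b), fix $\beta$. For large $m$, we have $q\le K^{-4}$, $I=m^{O(1)}$ and $\varepsilon\ge q^{224}$. Since $\beta^{-H}\le4$,

$$(1/\varepsilon)^{\alpha H}\le4^{224\alpha K}=2^{3584\alpha m}.$$

An algorithm with $\alpha<c_0/3584$ would contradict ETH. ∎

**Proof of Proposition 3:**

Petrank (1994) shows that, for some $\eta\in(0,1)$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every assignment of three colors leaves at least a fraction $\eta$ of the edges monochromatic.

Take such a graph with $v$ vertices and $\ell\ge1$ edges, where $v$ is large. Set $B=2^v$, $K=2v^2$ and $\beta=1-1/R$. Then $H=R=444v^2$, and $\beta^t\ge1/4$ for $t\le R$.

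Give each calibration sequence probability $1/10$. For each edge $\{i,j\}$, give probability $1/(8\ell)$ to each of four probes, for

$$B^v,\qquad B^v+3B^i,\qquad B^v+3B^j,\qquad B^v+B^i-B^j .$$

Set $z_t=2$ for $t\ge N$, except that $z_{R-1}=3$ on the first three probes and $z_{R-1}=1$ on the fourth. From date $N$ on, the only loss is $\beta^{R-1}(x_R-2)^2$ on the first three probes and $\beta^{R-1}(x_R+1)^2$ on the fourth.

If the graph is colorable, apply (A7) with $\vartheta_i\in\{0,2\pi/3,4\pi/3\}$ representing the colors and $\vartheta_v=2\pi/3$. By Lemma 2, every probe ends within $O(2^{-v})$ of its target, and $L(\Psi_U)=O(4^{-v})$.

Conversely, suppose $L(\Psi)\le2c$, where $c$ is a small constant depending only on $\eta$. The weight $(z_t-2)^2$ is at least $1/4$ before date $N$. Lemma 1 therefore applies with $\delta=\sqrt{320c}$. Take $c$ small and $v$ large enough that the errors in (1) and (2) are at most $0.01$.

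Call an edge *good* if all four of its probes end within $0.01$ of their targets. Every other edge contributes at least $10^{-4}/(32\ell)$ to the loss. For small $c$, the fraction of edges that are not good is therefore less than $\eta$. In particular, a good edge exists. Its targets include both $2$ and $-1$, which rules out (1).

So (2) holds. Put $\theta'=\theta+B^vU$ and $a_i=B^iU$. Color vertex $i$ by the multiple of $2\pi/3$ nearest to $a_i$ modulo $2\pi$.

On a good edge, each of $\theta'$, $\theta'+3a_i$ and $\theta'+3a_j$ has cosine at least $0.99$, and so lies within $0.15$ of a multiple of $2\pi$. Hence $a_i$ and $a_j$ lie within $0.1$ of their colors. Equal colors would give $2\cos(\theta'+a_i-a_j)\ge2\cos0.35>1$, whereas the fourth probe requires a value of at most $-0.98$. Every good edge is therefore properly colored, and fewer than $\eta\ell$ edges are monochromatic. Thus graphs of Petrank's second kind have $L^*>2c$.

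Finally, convert the distribution to a sample or population instance as in Step 6 above. Use $n=40\ell$, $T=R^2$ and enough precision to change the loss by at most $2^{-v-1}\le c$. The instance has polynomial length. The two kinds of graph now give $L^*\le2^{-v}\le2^{-\sqrt H/22}$ and $L^*\ge c$, respectively. ∎
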